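# How deep must a stable GNN be to overcome over-squashing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-squashing in Message Passing Neural Networks (MPNNs) is commonly explained by the commute time $\tau$ of the graph. The theorems behind this explanation give necessary conditions only, and they concern specific layers with small weights. We study smooth message-passing networks of any width and architecture, assuming only that they are *stable*, meaning that signals and gradients do not explode. The task is to compute a joint function of a few features placed at arbitrary nodes. We prove that on every graph, a stable network of constant width and depth $O(\sqrt\tau)$ solves every such task. This square-root law is optimal up to a factor $\sqrt{\log n}$ on all $n$-node vertex-transitive graphs of bounded degree. It is optimal up to constants on Cayley expanders, hypercubes and complete graphs, where the required depth is $\Theta(\sqrt n)$. The obstruction comes from symmetry and needs no bottleneck. It persists, with a smaller exponent, on almost every regular graph. On balanced trees, by contrast, logarithmic depth and polylogarithmic stability constants suffice. Hence the standard remedy for over-squashing, an expander, can be exponentially harder than its standard example, a tree.

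## 1 Introduction

Message Passing Neural Networks often fail to combine the features of two nodes, even when each lies in the receptive field of the other. Alon & Yahav (2021) called this *over-squashing* and exhibited it on binary trees. Later work related it to curvature and effective resistance (Topping et al., 2022; Black et al., 2023; Di Giovanni et al., 2023).

Di Giovanni et al. (2024) turned it into a question about expressive power. They measured the *mixing* of two features by a mixed second derivative. For MPNNs with small weight norms, they proved that strong enough mixing requires depth of the order of the commute time. They tested this on a task in which all features vanish except at two nodes, and they identified expanders as the best graphs for message passing.

Their analysis leaves open whether any depth is *sufficient*. It also bounds each layer separately and entry by entry, which discards cancellations. Yet unitary and other non-dissipative architectures (Gravina et al., 2023; Kiani et al., 2024; Arroyo et al., 2025) rely on cancellations to keep gradients of order one at any depth. Two questions arise:

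> Which depth is necessary *and sufficient* to mix features, if we ask only that the network be stable?
>
> Is the commute time the cause of the difficulty?

**Contributions.** We study these questions for the task of Di Giovanni et al. (2024), extended to any fixed number of nodes and any continuous target.

- We prove that an equivariant stable network needs depth $\Omega(\sqrt{n_\Gamma})$, where $n_\Gamma$ is the size of the smallest orbit of the symmetry group. The bound holds for every width and architecture, and it concerns approximation of function values (Corollary 3.2).
- We prove a polynomial lower bound on almost every regular graph, although these graphs have no automorphisms (Theorem 3.3).
- We construct, on every graph, a stable network of depth $O(\sqrt\tau)$ (Theorem 4.1). It matches the lower bounds on vertex-transitive graphs (Corollary 4.2).
- We show that polylogarithmic resources suffice on balanced trees, and on expanders once their symmetry is broken (Theorem 4.3).
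- We extend the results to graph-level predictions (Theorem 5.1).

The table summarizes the picture. *Capacity* is the depth multiplied by the stability constants (Definition 2.2). In the first three rows, the upper bounds are attained with bounded stability constants, so they are also statements about depth.

| Graph | Commute time | Capacity required |
|---|---|---|
| Any connected graph | $\tau$ | $O(\sqrt\tau)$ |
| Cayley expander, hypercube, complete graph | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| Random regular graph, standard MPNNs | $\Theta(n)$ | $n^{\Omega(1)}$ and $O(\sqrt n)$ |
| Complete binary tree | $\Theta(n\log n)$ | $\mathrm{polylog}\,n$ |
| Expander with a marked breadth-first tree | $\Theta(n)$ | $\mathrm{polylog}\,n$ |

## 2 Stable message passing

**Notation for graphs.** Let $\mathsf G=(\mathsf V,\mathsf E)$ be a connected graph with $n$ nodes, degrees $d_i$ and adjacency matrix $\mathbf A$. We write $\mathbf A_{\rm sym}=(A_{ij}/\sqrt{d_id_j})$, and let $0=\lambda_0<\lambda_1\le\dots$ be the eigenvalues of $\mathbf I-\mathbf A_{\rm sym}$. The commute time $\tau(i,j)$ is the expected duration of a random round trip from $i$ to $j$ and back, and $\tau=\max_{i,j}\tau(i,j)$.

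**The networks.** A *state* $h=(h_i)$ gives each node $i$ a vector and, optionally, one more vector for each edge leaving $i$. We write $|h_i|$ for the Euclidean norm and $\|h\|^2=\sum_i|h_i|^2$. A *layer* is a $C^2$ map $F$ between states such that $F(h)_i$ depends only on the states of $i$ and its neighbours. A network of depth $m$ computes
$$h^0=X\in\mathbb R^{n\times d},\qquad h^t=F_t(h^{t-1}),\qquad y(X)=h^m\in\mathbb R^n .$$
The hidden widths are arbitrary, and the layers may be designed for the given graph.

For a subgroup $\Gamma\le\mathrm{Aut}(\mathsf G)$, the network is *$\Gamma$-equivariant* if every layer commutes with $\Gamma$. It is *equivariant* if this holds for $\Gamma=\mathrm{Aut}(\mathsf G)$. Every MPNN is equivariant, even when it is given invariant encodings such as curvatures or subgraph counts. With other positional encodings, $\Gamma$ is the subgroup that preserves them. A *standard MPNN* has no edge vectors or encodings, and
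$$F_t(h)_i=f_t\big(h_i,\{\!\{h_j:j\sim i\}\!\}\big).$$

**The tasks.** Fix $k\ge2$ and a compact set $\mathcal A\subset\mathbb R^d\setminus\{0\}$. Let $\mathcal X$ be the set of inputs in which at most $k$ nodes are *active*, with features in $\mathcal A$, and all other features are zero. We write $xe_v$ for the input whose only nonzero feature is $x$, at node $v$.

**Definition 2.1.** A *task* is a continuous function $\Phi:\mathcal A^k\to\mathbb R$ that is symmetric in its last $k-1$ arguments. A network *$\varepsilon$-solves* it if
$$|y_{u_1}(X)-\Phi(x_{u_1};x_{u_2},\dots,x_{u_k})|\le\varepsilon$$
whenever $X\in\mathcal X$ has exactly $k$ active nodes $u_1,\dots,u_k$, listed in any order. We let $\mathrm{osc}(\Phi)$ be the largest change in $\Phi$ caused by changing only its second argument.

If $\mathrm{osc}(\Phi)=0$, no communication is needed. Examples with $\mathrm{osc}(\Phi)>0$ are the transfer task $\Phi(x;x')=x'$ and the target $\tanh(x+x')$, with $\mathcal A=[\frac12,1]$. Unless stated otherwise, implicit constants depend only on the task and on $\varepsilon$.

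**Stability and capacity.** Let $\bar h^t=h^t(0)$, and call $\delta^t_X=h^t(X)-\bar h^t$ the *response* to $X$. We measure the size of a state $a$ near node $i$ by the seminorm
$$[a]_i^2=|a_i|^2+\sum_{j\sim i}\frac{|a_j|^2}{d_j},\qquad\text{so that}\quad\sum_i[a]_i^2=2\|a\|^2. \tag{1}$$

**Definition 2.2.** Let $R,L,K\ge1$, and let $\mathcal B^t$ be the ball of radius $3kR$ around $\bar h^t$. A network is *$(R,L,K)$-stable* if:

- **(S1)** $\|\delta_X^t\|\le R$ for all $X\in\mathcal X$ and $0\le t\le m$;
- **(S2)** every block $F_t\circ\dots\circ F_{s+1}$ is $L$-Lipschitz on $\mathcal B^s$;
- **(S3)** $|\nabla^2F_t(h)(a,b)_i|\le K[a]_i[b]_i$ for all $h\in\mathcal B^{t-1}$, all directions $a,b$, and all $i,t$.

Its *capacity* is $\mathsf{cap}=mKLR^2$.

Thus signals do not explode, gradients do not explode, and each layer has bounded second derivatives. The weights are otherwise unconstrained. If all blocks are globally $L$-Lipschitz, then (S1) holds for any $R\ge L\max_{X\in\mathcal X}\|X\|$.

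**An example.** The commute-time theorem of Di Giovanni et al. (2024, Theorem 4.4) concerns layers
$$\sigma\Big(\mathbf\Omega h_i+\mathbf W\sum_j(\mathbf A_{\rm sym})_{ij}\,\psi(h_i,h_j)\Big),\qquad |\sigma'|,|\sigma''|\le1.$$
Under its hypotheses, the derivative of the pre-activation in direction $a$ is at most a convex combination of $|a_i|$ and $\sum_j(\mathbf A_{\rm sym})_{ij}|a_j|$. Both quantities are at most $[a]_i$, and both have $\ell^2$ norm at most $\|a\|$. These networks are therefore stable at every depth, with $L=1$ and $K=1+2c^{(2)}\sqrt{d_{\max}/d_{\min}}$, where $c^{(2)}$ bounds the Hessian of $\psi$.

## 3 On the mixing that symmetry allows

A bound on a Hessian limits how well a network can match derivatives. To control function values we use an integrated form of mixing:
$$\mathsf{mix}^t(X,X')=h^t(X+X')-h^t(X)-h^t(X')+h^t(0).$$

### 3.1 The case of graphs with automorphisms

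Let $n_\Gamma$ be the size of the smallest orbit of $\Gamma$ on $\mathsf V$.

**Theorem 3.1.** *Consider a stable $\Gamma$-equivariant network. Let $X\in\mathcal X$ have at most $k-1$ active nodes, let $x\in\mathcal A$, and let $v$ be uniform in an orbit of $\Gamma$. Then for every $t\le m$,*
$$\mathbb E\Big(\mathbf 1_{\{v\text{ inactive in }X\}}\,\|\mathsf{mix}^t(X,xe_v)\|\Big)\le\frac{6\,\mathsf{cap}}{\sqrt{n_\Gamma}} .$$

Two signals can interact only where they overlap. Stability limits the energy of each signal, and symmetry leaves them no preferred meeting place. Each layer therefore contributes only $O(n_\Gamma^{-1/2})$ to their mixing.

**Corollary 3.2.** *Let $n_\Gamma\ge2k$ and $0<\varepsilon\le\mathrm{osc}(\Phi)/4$. Every stable $\Gamma$-equivariant network that $\varepsilon$-solves $\Phi$ satisfies*
$$m\ \ge\ \max\Big\{\mathrm{diam}(\mathsf G),\ \frac{\mathrm{osc}(\Phi)}{56\,KLR^2}\sqrt{n_\Gamma}\Big\}.$$

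The proof of the second bound uses locality only through (S3). It remains valid if we also allow arbitrary equivariant *linear* layers, such as spectral filters or the matrix exponentials in unitary convolutions.

### 3.2 The case of graphs without automorphisms

Exact symmetry is rare, and a typical regular graph has none. A network designed for such a graph could, in principle, locate an active node within $O(\log n)$ layers from the cycles around it. The next result shows that a stable network cannot exploit this.

**Theorem 3.3.** *For every $\Delta\ge3$ there is $c>0$ with the following property. Fix $\Phi$ and $0<\varepsilon\le\mathrm{osc}(\Phi)/4$, and let $\mathsf G$ be a uniformly random $\Delta$-regular graph on $n$ nodes. With probability $1-o(1)$, every stable standard MPNN that $\varepsilon$-solves $\Phi$ on $\mathsf G$ has $\mathsf{cap}\ge n^c$.*

The network may have any width and may be chosen after the graph. The proof shows that, for polynomially many layers, the response to one feature stays almost radial near its source and uniformly small elsewhere.

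> **The section in brief.** *Preventing vanishing gradients does not remove over-squashing. On Cayley expanders and random regular graphs, stable networks need polynomial depth, although the diameter is logarithmic.*

## 4 The square root of the commute time suffices

### 4.1 The case of bounded stability constants

**Theorem 4.1.** *For every task $\Phi$ and every $\varepsilon>0$ there are constants $R,L,K$ such that, on every connected graph, some equivariant $(R,L,K)$-stable network of width $O(1)$ and depth*
$$m=O(\sqrt\tau)$$
*$\varepsilon$-solves $\Phi$. On regular graphs, a standard MPNN does so with depth $O(\sqrt n/\lambda_1)$.*

The network has two phases, each of which repeats a single layer. First, the active nodes feed a wave that lives on the edges. The uniform component of the wave grows linearly in time, while the rest stays bounded in terms of the commute time. Then the active nodes collect the uniform component by the adjoint process.

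Fix $\Phi$ and $0<\varepsilon\le\mathrm{osc}(\Phi)/4$, and fix any $R,L,K$ for which Theorem 4.1 holds. Let $m^\ast(\mathsf G)$ be the least depth of an equivariant $(R,L,K)$-stable network that $\varepsilon$-solves $\Phi$.

**Corollary 4.2 (square-root law).** *On every connected vertex-transitive graph of degree $\Delta$ with $n\ge2k$ nodes,*
$$\Omega\Big(\sqrt{\frac{\tau}{\Delta\log n}}\Big)\le m^\ast(\mathsf G)\le O(\sqrt\tau).$$
*On any family of such graphs with $\tau=O(n+\mathrm{diam}(\mathsf G)^2)$, we have $m^\ast(\mathsf G)=\Theta(\sqrt\tau)$.*

**Some examples.** The second case covers cycles, where $m^\ast=\Theta(n)$. It also covers Cayley expanders, hypercubes, complete graphs and tori of fixed dimension at least three, where $m^\ast=\Theta(\sqrt n)$. On the latter graphs we obtain a complete classification of the tasks in Definition 2.1. With depth $o(\sqrt n)$, only tasks that need no communication can be solved to arbitrary accuracy. With depth $O(\sqrt n)$, all tasks can.

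### 4.2 The case of small depth

On general graphs the commute time can greatly overstate the difficulty. It is enough for the signals to have a small common destination.

**Theorem 4.3.** *For every task $\Phi$ and every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $\mathbf P$ be a $\Gamma$-invariant stochastic matrix supported on the edges and the diagonal, and let $T,N\ge1$. Suppose that:*

- *each row of $\mathbf P^t$, for $t\le T$, has at most $N$ nonzero entries;*
- *any two rows of $\mathbf P^T$ are within $\eta$ in $\ell^1$.*

*Then some stable $\Gamma$-equivariant network $\varepsilon$-solves $\Phi$ with*
$$m,\ L,\ R=O(T),\qquad K=O(T^2\sqrt N),\qquad\text{and hence}\quad\mathsf{cap}=O(T^6\sqrt N).$$
*Its width is $O(T)$ and its blocks are globally $L$-Lipschitz.*

**Trees.** Let $\mathbf P$ move one step towards the centre of the tree. A central node stays in place, and the endpoints of a central edge move to a uniform endpoint. We may take $N=2$ and $T=\mathrm{diam}(\mathsf G)+1$. So an *equivariant* network of capacity $O(\log^6n)$ solves every task on the complete binary tree. This tree has a larger commute time than a Cayley expander, which requires capacity $\Omega(\sqrt n)$.

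**Broken symmetry.** Suppose a rooted breadth-first tree is supplied as a positional encoding. Moving towards its root gives $N=1$ and $T=\mathrm{diam}(\mathsf G)$. On a Cayley expander, this lowers the capacity from $\Theta(\sqrt n)$ to $O(\log^6n)$ without changing any edge. A virtual node joined to all others gives $N=T=1$.

**Depth against second derivatives.** On a Cayley expander, the lazy random walk has $N\le n$ and $T=O(\log n)$. Logarithmic depth is then possible, with $K=O(\sqrt n\log^2n)$. The trade-off $mK\gtrsim\sqrt n$ is therefore attained at both ends, up to logarithms. In particular, the smoothness assumption in Section 3 cannot be dropped.

> **The section in brief.** *Depth $O(\sqrt\tau)$ always suffices, and it is essentially necessary on vertex-transitive graphs of bounded degree. No lower bound on capacity that is polynomial in $\tau$ holds on all graphs.*

## 5 Symmetry also limits graph-level predictions

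We now take $k=2$ and the prediction $Y(X)=\sum_iy_i(X)$. The target is a symmetric continuous function $\Phi(x_u,x_v)$ of the two active features. A sum readout computes additive targets without communication, so we assume that
$$\mu:=\Phi(x_1,x_2)-\Phi(x_1',x_2)-\Phi(x_1,x_2')+\Phi(x_1',x_2')>0$$
for some $x_1,x_1',x_2,x_2'\in\mathcal A$. This holds for $\tanh(x_u+x_v)$ on $[\frac12,1]$.

In this section we also require $C^3$ layers with
$$|\nabla^3F_t(h)(a,b,b')_i|\le K[a]_i[b]_i[b']_i\qquad\text{on }\mathcal B^{t-1}.$$
We call the *readout stable* if $Y$, as a function of $h^{m-1}$, is $L$-Lipschitz on $\mathcal B^{m-1}$. This extends (S2) to the prediction itself.

**Theorem 5.1.** *Let $0<\varepsilon\le\mu/8$, and require $|Y(X)-\Phi(x_u,x_v)|\le\varepsilon$ on all inputs with two active nodes.*

1. *On every connected graph, an equivariant network with a stable readout, $R,L,K=O(1)$ and depth $O(\sqrt\tau)$ achieves this.*
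2. *On a vertex-transitive graph, every equivariant stable network with a stable readout needs depth $\Omega(\sqrt n)$.*
3. *Without the condition on the readout, it still needs depth $\Omega(n^{1/4})$.*

*The constants in 2 and 3 may depend on $R,L,K$.*

## 6 Discussion

**Related work: over-squashing and expressive power.** Sensitivity analyses bound the derivatives of particular layers by powers of a nonnegative matrix (Topping et al., 2022; Black et al., 2023; Di Giovanni et al., 2023; 2024). Lower bounds that are independent of the architecture have come from the receptive field (see Ravi, 2026, for a recent instance) or from counting bits (Loukas, 2020; Alon & Yahav, 2021). The former cannot exceed the diameter, and the latter weaken as the width grows. Our bounds are exponentially larger than the diameter of an expander and hold at every width.

Arnaiz-Rodriguez & Errica (2025) and Kormann et al. (2026) question the role of topological bottlenecks. Our comparison of trees and expanders gives a rigorous separation in that direction. Symmetry is a classical obstacle to computability in anonymous networks (Angluin, 1980). Our tasks are computable by flooding, and symmetry instead raises the cost of computing them stably.

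**Related work: quantum search.** Theorem 3.1 is a nonlinear version of the hybrid argument of Bennett et al. (1997). The bound $\max\{\mathrm{diam},\sqrt n\}$ has a counterpart in spatial search (Aaronson & Ambainis, 2005). The propagator in Theorem 4.1 is the walk of Szegedy (2004), which Belovs (2013) related to electrical networks. Feeding a walk in small increments resembles the transducers of Belovs et al. (2024). Quantum walks have been used in GNN architectures before (Dernbach et al., 2019; Zhan et al., 2026), as has Schrödinger propagation (Nagar et al., 2026). We know of no earlier matching depth bounds for stable networks.

**Differences from the commute-time theorem.** The idea of mixing and the two-node task are due to Di Giovanni et al. (2024). Our upper bounds do not contradict their theorem, because our networks are not subject to its conditions on the form and weights of each layer. They show that depth linear in $\tau$ is not forced by stability.

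### 6.1 Limitations and open directions

**Remaining gaps.** The exponent in Theorem 3.3 is small and is not claimed to be sharp. Corollary 4.2 leaves a factor $\sqrt{\log n}$, for instance on two-dimensional tori. For an unrestricted sum readout on Cayley expanders, we locate the exponent only between $1/4$ and $1/2$. We do not have a formula for the optimal capacity of every graph.

**Scope.** The tasks have a bounded number of active nodes. The network of Theorem 4.1 is shown to be uniformly Lipschitz on the balls of Definition 2.2, and not globally. Our results concern representation and say nothing about training.

**Rewiring.** Our lower bounds apply to propagation on the expander alone. Methods that combine an expander with the input graph or with virtual nodes (Deac et al., 2022; Shirzad et al., 2023) usually break its symmetry. It would be useful to separate that benefit from the benefit of expansion experimentally.

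## A Guide to the appendix

Section B collects the estimates shared by the lower bounds. Sections C, D and E prove the results of Sections 3, 4 and 5. Two substantial external results are used, and each is stated where it is needed. They are the local law for random regular graphs (Section C.2) and a resistance bound for vertex-transitive graphs (Section D.2).

## B Basic estimates for stable networks

Fix a layer $t$, and abbreviate $F=F_t$ and $\bar h=\bar h^{t-1}$. Define
$$J_t=\nabla F(\bar h),\qquad Q_t(a)=F(\bar h+a)-F(\bar h)-J_ta,$$
$$Z_t(a,b)=F(\bar h+a+b)-F(\bar h+a)-F(\bar h+b)+F(\bar h).$$
Then $Z_t(a,b)=Q_t(a+b)-Q_t(a)-Q_t(b)$, and responses satisfy
$$\delta^t=J_t\delta^{t-1}+Q_t(\delta^{t-1}). \tag{2}$$
By (S2), $\|J_t\cdots J_{s+1}\|\le L$.

Suppose that all points involved lie in $\mathcal B^{t-1}$. Since
$$Z_t(a,b)=\int_0^1\!\!\int_0^1\nabla^2F(\bar h+\theta a+\theta'b)(a,b)\,d\theta\,d\theta',$$
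condition (S3) gives
$$|Z_t(a,b)_i|\le K[a]_i[b]_i. \tag{3}$$
Integrating $\nabla F-J_t$ along the segment from $\bar h+b$ to $\bar h+a$ gives, in the same way,
$$|Q_t(a)_i-Q_t(b)_i|\le\tfrac K2\big([a]_i+[b]_i\big)[a-b]_i. \tag{4}$$

**Lemma B.1.** *Let $\tilde h^0=X,\tilde h^1,\dots,\tilde h^t$ be states, with residuals $\epsilon_s=\|F_s(\tilde h^{s-1})-\tilde h^s\|$. Suppose that $\|\tilde h^s-\bar h^s\|\le2kR$ and $\epsilon_s\le R$ for $1\le s<t$. Then*
$$\|h^t(X)-\tilde h^t\|\le L\sum_{s=1}^t\epsilon_s .$$

*Proof.* Let $F_{s\to t}=F_t\circ\dots\circ F_{s+1}$, with $F_{t\to t}$ the identity. Then
$$h^t(X)-\tilde h^t=\sum_{s=1}^t\Big(F_{s\to t}\big(F_s(\tilde h^{s-1})\big)-F_{s\to t}(\tilde h^s)\Big).$$
For $s<t$, both arguments lie in $\mathcal B^s$, so (S2) applies. ∎

## C Proofs of the results in Section 3

### C.1 Proofs of Theorem 3.1 and Corollary 3.2

Write $\delta_v^s$ for the response to $xe_v$. By equivariance, $\bar h^s$ is $\Gamma$-invariant, and an automorphism taking $v$ to $v'$ takes $\delta^s_v$ to $\delta^s_{v'}$. Hence $\mathbb E[\delta_v^s]_i^2$ and $\mathbb E|(\delta_v^s)_i|^2$, as functions of $i$, are constant on orbits. By (1) and (S1), their sums over $i$ are at most $2R^2$ and $R^2$. So for every node $i$,
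$$\mathbb E[\delta_v^s]_i^2\le\frac{2R^2}{n_\Gamma},\qquad\mathbb E|(\delta_v^s)_i|^2\le\frac{R^2}{n_\Gamma}. \tag{5}$$

Consider the superposition $\tilde h^s=\bar h^s+\delta_X^s+\delta_v^s$. It starts at $X+xe_v$, and
$$\mathsf{mix}^t(X,xe_v)=h^t(X+xe_v)-\tilde h^t.$$
Its residuals are $\epsilon_s=\|Z_s(\delta_X^{s-1},\delta_v^{s-1})\|$. By (3), (5) and (1),
$$\mathbb E\,\epsilon_s^2\le K^2\sum_i[\delta_X^{s-1}]_i^2\;\mathbb E[\delta_v^{s-1}]_i^2\le\frac{4K^2R^4}{n_\Gamma}.$$

We claim that $\|\mathsf{mix}^t\|\le3L\sum_{s\le t}\epsilon_s$ whenever $v$ is inactive in $X$. If all residuals are at most $R$, this follows from Lemma B.1. Otherwise it follows from $\|\mathsf{mix}^t\|\le3R$, which holds by (S1). Taking expectations gives the bound $6tKLR^2/\sqrt{n_\Gamma}$ and proves Theorem 3.1.

For the corollary, choose features attaining $\mathrm{osc}(\Phi)$, with $x$ and $x'$ the two values of the second argument. Place the other $k-1$ features at distinct nodes, the first at $u$, and call this input $X$. For every inactive $v$,
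$$|y_u(X+xe_v)-y_u(X+x'e_v)|\ge\mathrm{osc}(\Phi)-2\varepsilon\ge\mathrm{osc}(\Phi)/2. \tag{6}$$
Choosing $u$ and $v$ at maximal distance gives $m\ge\mathrm{diam}(\mathsf G)$.

Next,
$$y_u(X+xe_v)-y_u(X)=\mathsf{mix}^m(X,xe_v)_u+(\delta_v^m)_u.$$
Let $v$ be uniform in an orbit. By Theorem 3.1 and (5), the expected absolute value of this quantity, restricted to inactive $v$, is at most $7\,\mathsf{cap}/\sqrt{n_\Gamma}$. The same holds for $x'$. Since $v$ is inactive with probability at least $1/2$, (6) yields
$$\mathrm{osc}(\Phi)/4\le14\,\mathsf{cap}/\sqrt{n_\Gamma}.\qquad∎$$

### C.2 Proof of Theorem 3.3

Constants here may also depend on $\Delta$. Let $\mathbf H=\mathbf A/\sqrt{\Delta-1}$ and $\mathbf G(z)=(\mathbf H-z)^{-1}$. Let $g_\ell(z)$ be the corresponding Green function of the infinite $\Delta$-regular tree, between two nodes at distance $\ell$. The spectral measure $\nu$ of the tree is the Kesten–McKay law on $[-2,2]$, with density
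$$\Big(1+\frac1{\Delta-1}-\frac{x^2}\Delta\Big)^{-1}\frac{\sqrt{4-x^2}}{2\pi}.$$
We write $B_r(u)$ for the ball of radius $r$ around $u$.

**Local law** (Huang & Yau, 2024, Theorem 4.2; see Huang, McKenzie & Yau, 2024, Theorem 1.1, Proposition 2.2 and Theorem 2.4). *There are constants $\kappa_0>0$ and $\kappa\in(0,\frac14]$ such that, with $r=\lfloor\kappa_0\log n\rfloor$, the following hold with probability $1-o(1)$.*

1. *All but $o(n)$ nodes $u$ are* good, *meaning that $B_{5r}(u)$ is a tree.*
2. *All eigenvalues of $\mathbf H$ other than the largest lie in $[-2-n^{-\kappa},2+n^{-\kappa}]$.*
3. *For every good $u$, every $j$ at distance $\ell$ from $u$, and every $|z|\le3$ with $\operatorname{Im}z\ge n^{-1/2}$,*
$$|\mathbf G_{uj}(z)-g_\ell(z)\mathbf 1_{\ell\le r}|\le n^{-\kappa}.$$

The cited theorem compares $\mathbf G_{uj}$, with polynomially small error, to the Green function of the tree extension of $B_r(u)\cup B_r(j)$. For good $u$, that quantity equals $g_\ell(z)$ if the union is connected, and zero otherwise. Since $|g_\ell|=O((\Delta-1)^{-\ell/2})$, item 3 follows for small $\kappa$.

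Fix a graph with these properties, with $n$ large. Put
$$M=\lfloor n^{\kappa/10}\rfloor,\qquad\eta=n^{-\kappa/2}.$$
Let $\mathrm{Rad}_u$ average a function over each sphere around $u$ of radius at most $r$, and set it to zero outside $B_r(u)$. This projection is a contraction in both $\ell^2$ and $\ell^\infty$.

**Lemma C.1.** *If $u$ is good and $f=p(\mathbf H)e_u$ for a real polynomial $p$ of degree at most $M$, then*
$$\|f-\mathrm{Rad}_uf\|_\infty\le\eta\|f\|.$$

*Proof.* Let $\Pi$ be the projection orthogonal to the constants. Let $q$ be a polynomial of degree at most $2M$, and let $\|q\|_\ast$ be its maximum modulus on $[-2,2]$. Consider the ellipse $z=\zeta+\zeta^{-1}$ with $|\zeta|=1+1/M$. On it, $|q|\le e^2\|q\|_\ast$ by Bernstein's lemma.

The ellipse is at distance at least $1/(2M^2)$ from $[-2,2]$. It encloses all eigenvalues except the largest, which is $\Delta/\sqrt{\Delta-1}>2$. Both $\mathbf G_{uj}$ and $g_\ell$ are $O(M^2)$ on it. By Cauchy's formula,
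$$(q(\mathbf H)\Pi)_{uj}=-\frac1{2\pi\mathrm i}\oint q(z)\mathbf G_{uj}(z)\,dz .$$
Let $q_\ell$ be the same integral with $g_\ell$ in place of $\mathbf G_{uj}$. In particular, $q_0=\int q\,d\nu$.

The arcs on which $|\operatorname{Im}z|<n^{-1/2}$ have length $O(Mn^{-1/2})$. On the rest of the ellipse we use item 3 and complex conjugation. This gives
$$\big|(q(\mathbf H)\Pi)_{uj}-q_\ell\mathbf 1_{\ell\le r}\big|=O(n^{-\kappa}+M^3n^{-1/2})\|q\|_\ast=O(n^{-\kappa})\|q\|_\ast. \tag{7}$$

Expand $p$ in the Chebyshev polynomials $U_\ell(x/2)$. They are orthonormal for the semicircle law and bounded by $\ell+1$ on $[-2,2]$. The density of $\nu$ is at least $2/3$ of the semicircle density, so
$$\|p\|_\ast^2=O(M^3)\int p^2\,d\nu.$$
Applying (7) with $q=p^2$ and $j=u$, we obtain
$$\|f\|^2\ge(p^2(\mathbf H)\Pi)_{uu}\ge\int p^2\,d\nu-O(n^{-\kappa})\|p\|_\ast^2=\Omega(M^{-3})\|p\|_\ast^2 .$$

Finally, $f-\Pi f$ is constant, with entries at most $\|f\|/\sqrt n$ in modulus. By (7) with $q=p$, the function $f$ is within $O(M^{3/2}n^{-\kappa})\|f\|$, in $\ell^\infty$, of a function fixed by $\mathrm{Rad}_u$. The distance from $f$ to $\mathrm{Rad}_uf$ is at most twice this, and $M^{3/2}n^{-\kappa}=o(\eta)$. ∎

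Suppose now that a stable standard MPNN has $\mathsf{cap}\le n^{\kappa/20}$. Then $r+1+m\le M$ and $\eta\,\mathsf{cap}=o(1)$. Since the graph is regular, $\bar h^t$ is the same at all nodes. Consequently
$$(J_ta)_i=\mathbf C_ta_i+\mathbf C_t'\sum_{j\sim i}a_j$$
for some matrices $\mathbf C_t,\mathbf C'_t$.

**One active node.** For good $u$ and $x\in\mathcal A$, define
$$a^0=xe_u,\qquad a^t=J_ta^{t-1}+Q_t(\mathrm{Rad}_ua^{t-1}).$$
Since $B_{r+2}(u)$ is a tree, the last term is radial and supported in $B_{r+1}(u)$. Each of its coordinates therefore has the form $p(\mathbf H)e_u$ with $\deg p\le r+1$. By induction, each coordinate of $a^t$ has this form with $\deg p\le r+1+t\le M$. Applying Lemma C.1 to each coordinate and summing squares gives, at any width,
$$\max_i|(a^t-\mathrm{Rad}_ua^t)_i|\le\eta\|a^t\|. \tag{8}$$

We claim that $\|a^t\|\le2R$ for all $t$. For $t=0$ this follows from (S1). Assume it holds before time $t$. By (4), (8) and (1), the residuals of the sequence $\bar h^s+a^s$ satisfy, for $s\le t$,
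$$\|Q_s(a^{s-1})-Q_s(\mathrm{Rad}_ua^{s-1})\|\le\tfrac K2\cdot4\sqrt2R\cdot2\sqrt2\eta R=8K\eta R^2. \tag{9}$$
Lemma B.1 gives $\|a^t-\delta^t_{xe_u}\|\le8\eta\,\mathsf{cap}\le R$. Together with (S1), this completes the induction.

**Several active nodes.** Choose good nodes $u_1,\dots,u_k$ at pairwise distances greater than $2r+2$. This is possible because balls of radius $2r+2$ have $o(n)$ nodes. Give them any features $x_1,\dots,x_k\in\mathcal A$. Let $a^t_{(1)},\dots,a^t_{(k)}$ be the corresponding sequences, and put
$$\tilde h^t=\bar h^t+\sum_ja^t_{(j)}.$$

Applying (3) repeatedly, the residual vector of $\tilde h$ at layer $t$ is the sum of the $k$ individual residual vectors and a term bounded at node $i$ by
$$K\sum_{j<l}[a_{(j)}^{t-1}]_i\,[a_{(l)}^{t-1}]_i .$$
The balls $B_{r+1}(u_j)$ are disjoint. So by (8), one factor in each product is at most $2\sqrt2\eta R$. With (1) and (9), the residual has norm $O(K\eta R^2)$.

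Lemma B.1 and (8) now give
$$y_{u_1}=\bar h^m_{u_1}+(a^m_{(1)})_{u_1}+O(\eta\,\mathsf{cap}).$$
Up to $o(1)$, the output does not depend on $x_2$. This contradicts (6), so the theorem holds with $c=\kappa/20$. ∎

## D Proofs of the results in Section 4

Both constructions use a sum decomposition of the target, as in Zaheer et al. (2017).

**Lemma D.1.** *There are $r_0>0$, a dimension $d'$, and smooth compactly supported functions $\chi(x)\in[0,1]$, $\psi(x)\in\mathbb R^{d'}$ and $g(x,z)\in\mathbb R$ with the following properties. All three vanish for $|x|\le r_0$. On $\mathcal A$, we have $\chi=1$ and every coordinate of $\psi$ is at least $1$. On $\mathcal A^k$,*
$$\Big|\Phi(x_1;x_2,\dots,x_k)-g\Big(x_1,\sum_{j=1}^k\psi(x_j)\Big)\Big|\le\varepsilon/2 .$$

*Proof.* Consider the coordinates of $x_1$, together with the sums $\sum_jp(x_j)$ for all monomials $p$. These functions separate the points of $\mathcal A^k$ modulo permutations of the last $k-1$ arguments. By the Stone–Weierstrass theorem, a polynomial in finitely many of them approximates $\Phi$ within $\varepsilon/2$. Add constants to the monomials so that they are at least $1$ on $\mathcal A$, and adjust the polynomial accordingly. Finally, multiply by smooth cutoffs, using $0\notin\mathcal A$. ∎

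Since $g$ is Lipschitz, it suffices to deliver $\Psi=\sum_v\psi(x_v)$ to every active node, with an error below a constant that depends only on $\Phi$ and $\varepsilon$.

### D.1 Proof of Theorem 4.1

**The propagator.** Work in the space of real functions on directed edges. Let $\mathbf S$ reverse the edges, and define an isometry $\mathbf B$ from $\mathbb R^n$ to this space by
$$\mathbf Be_i=d_i^{-1/2}\sum_{j\sim i}e_{(i,j)}.$$
Then $\mathbf B^\top\mathbf S\mathbf B=\mathbf A_{\rm sym}$. The matrix $\mathbf U=\mathbf S(2\mathbf B\mathbf B^\top-\mathbf I)$ is orthogonal. It is an equivariant layer, because
$$(\mathbf Uf)_{(i,j)}=\frac2{d_j}\sum_{l\sim j}f_{(j,l)}-f_{(j,i)} .$$

Let $\pi_i=d_i/(2|\mathsf E|)$. Let $\phi_\ell$ be orthonormal eigenvectors for the eigenvalues $\lambda_\ell$, with $\phi_0(i)=\sqrt{\pi_i}$. Put
$$\xi=\mathbf B\phi_0,\qquad\beta_i=\frac{\mathbf Be_i}{\sqrt{\pi_i}}=\xi+\sum_{\ell\ge1}\frac{\phi_\ell(i)}{\sqrt{\pi_i}}\,\mathbf B\phi_\ell .$$
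The unit vector $\xi$ is constant, and it is fixed by $\mathbf U$ and $\mathbf U^\top$. The vector $\beta_i$ is supported on the edges leaving $i$.

The subspaces $\mathcal W_\ell=\mathrm{span}\{\mathbf B\phi_\ell,\mathbf S\mathbf B\phi_\ell\}$ are mutually orthogonal, and
$$\mathbf U\mathbf B\phi_\ell=\mathbf S\mathbf B\phi_\ell,\qquad\mathbf U\mathbf S\mathbf B\phi_\ell=2(1-\lambda_\ell)\mathbf S\mathbf B\phi_\ell-\mathbf B\phi_\ell .$$
So $\mathcal W_\ell$ is invariant, and $\mathbf U+\mathbf U^\top=2(1-\lambda_\ell)\mathbf I$ on it. It follows that $\|(\mathbf I-\mathbf U)w\|^2=2\lambda_\ell\|w\|^2$ for $w\in\mathcal W_\ell$. We can therefore write
$$\beta_i-\xi=(\mathbf I-\mathbf U)w_i,\qquad\|w_i\|^2=\sum_{\ell\ge1}\frac{\phi_\ell(i)^2}{2\lambda_\ell\pi_i}.$$

The spectral formula for the commute time (Lovász, 1993) is
$$\tau(i,j)=\sum_{\ell\ge1}\frac1{\lambda_\ell}\Big(\frac{\phi_\ell(i)}{\sqrt{\pi_i}}-\frac{\phi_\ell(j)}{\sqrt{\pi_j}}\Big)^2 .$$
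When we average over $j$ with weights $\pi_j$, the cross terms vanish, because $\phi_\ell\perp\phi_0$. Hence $2\|w_i\|^2\le\tau$. We also have $\beta_i-\xi=(\mathbf I-\mathbf U^\top)(-\mathbf Uw_i)$.

Fix a small constant $\eta\le1$ and let $T=\lceil\sqrt{2\tau}/\eta\rceil$. For $0\le\ell\le T$, define
$$p_i^\ell=\frac1T\sum_{t<\ell}\mathbf U^t\beta_i,\qquad q_i^\ell=\frac1T\sum_{t<\ell}(\mathbf U^\top)^t\beta_i .$$
The contributions of $\beta_i-\xi$ telescope, so
$$\Big\|p_i^\ell-\frac\ell T\xi\Big\|,\ \Big\|q_i^\ell-\frac\ell T\xi\Big\|\ \le\ \frac{2\|w_i\|}T\le\eta. \tag{10}$$
In particular $\|p_i^\ell\|,\|q_i^\ell\|\le2$. Taking $\ell=1$ gives $\|\beta_i\|/T\le2$.

**The network.** The state consists of a copy of the input $x$, an edge function $f$ with $d'$ channels, and node vectors $z_i\in\mathbb R^{d'}$. Initially $f=0$ and $z=0$. We apply $T$ *emission* layers
$$f\leftarrow\mathbf Uf+\frac1T\sum_i\beta_i\otimes\psi(x_i).$$
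We then apply $T$ *collection* layers
$$z_i\leftarrow z_i+\frac1T\chi(x_i)\langle\beta_i,f\rangle,\qquad f\leftarrow\mathbf Uf,$$
where the inner product is taken in each channel. The last layer outputs $y_i=g(x_i,z_i)$. All layers are local and equivariant, and the depth is $2T+1=O(\sqrt\tau)$.

A run of $\ell$ emission layers acts by
$$f\mapsto\mathbf U^\ell f+\sum_ip_i^\ell\otimes\psi(x_i). \tag{11}$$
A run of $\ell$ collection layers acts by
$$z_i\mapsto z_i+\chi(x_i)\langle q_i^\ell,f\rangle,\qquad f\mapsto\mathbf U^\ell f. \tag{12}$$

**Accuracy.** An active node $u$ ends with
$$z_u=\sum_v\langle q_u^T,p_v^T\rangle\,\psi(x_v).$$
By (10), each inner product is within $3\eta$ of $1$. So $z_u=\Psi+O(\eta)$, and a small enough $\eta$ gives error at most $\varepsilon$.

**Stability.** All layers fix zero, so $\bar h^t=0$. In any state of norm at most $\rho$, at most $\rho^2/r_0^2$ nodes have $|x_i|>r_0$. At all other nodes, $\chi,\psi,g$ and their derivatives vanish. Hence, for every direction $\dot x$,
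$$\sum_i|\nabla\psi(x_i)\dot x_i|=O(\rho)\|\dot x\|,\qquad\sum_i\chi(x_i)^2=O(\rho^2).$$
Also, $|\langle q_i^\ell,f\rangle|\le2\|f\|$ for every $i$ and $f$.

It follows that the derivatives of (11) and (12) have operator norm $O(1+\rho)$ on the ball of radius $\rho$, uniformly in $\ell$ and in the graph. The output layer is $O(1)$-Lipschitz. Every block of the network is a composition of at most three such maps. It is therefore Lipschitz on the ball of radius $\rho$, with a constant that depends only on $\rho$, $\Phi$ and $\varepsilon$.

Taking $\rho=\max_{X\in\mathcal X}\|X\|$ gives (S1) with $R=O(1)$. Taking $\rho=3kR$ then gives (S2) with $L=O(1)$. The nonlinear terms at node $i$ depend only on the state of $i$, and $\|\beta_i\|/T\le2$. This gives (S3), and its analogue for third derivatives, with $K=O(1)$.

**Standard MPNNs.** On a regular graph, let $f$ live on the nodes, and take
$$\mathbf U=\tfrac12(\mathbf I+\mathbf A_{\rm sym}),\qquad\xi=\phi_0,\qquad\beta_i=\sqrt n\,e_i.$$
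Then $\mathbf U$ is a symmetric contraction, and $\beta_i-\xi=(\mathbf I-\mathbf U)w_i$ with $\|w_i\|\le2\sqrt n/\lambda_1$. So (10) holds with $T=\lceil4\sqrt n/(\lambda_1\eta)\rceil$. The rest of the proof is unchanged. ∎

### D.2 Proof of Corollary 4.2

The upper bound is Theorem 4.1. Corollary 3.2, with $n_\Gamma=n$, gives
$$(m^\ast)^2=\Omega\big(n+\mathrm{diam}(\mathsf G)^2\big),$$
which proves the second claim.

Tessera & Tointon (2020, Theorem 2.3) prove that the largest effective resistance in a finite connected vertex-transitive graph of degree $\Delta$ is
$$O\Big(\frac1\Delta+\frac{\mathrm{diam}(\mathsf G)^2\log(n/\Delta)}n\Big).$$
Commute time equals $n\Delta$ times effective resistance. So $\tau=O(n+\Delta\,\mathrm{diam}(\mathsf G)^2\log n)$, and the first claim follows. ∎

### D.3 Proof of Theorem 4.3

**The ingredients.** For a scalar node function $f$, let $(\mathbf Wf)_i$ be the vector with entries $\sqrt{P_{ji}}\,f_j$, where $j=i$ or $j\sim i$. Since $\mathbf P$ is stochastic, $\mathbf W$ is an isometry. Both $\mathbf W$ and $\mathbf W^\top$ are $\Gamma$-equivariant layers.

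Put $\psi^0=\chi$. For $0\le\alpha\le d'$, choose a smooth compactly supported function $\zeta^\alpha$ that vanishes near zero and equals $\sqrt{\psi^\alpha}$ on $\mathcal A$. Choose a smooth $\sigma:\mathbb R\to\mathbb R$ with $|\sigma'|\le1$ and $\sigma'$ compactly supported, such that $\sigma$ is the identity on $[0,\max_{\alpha,\,x\in\mathcal A}\zeta^\alpha(x)]$.

For $0\le c\le1$, a vector $w$ and a scalar $z$, define
$$|w|_c=\sqrt{|w|^2+c^2},\qquad\rho_c(w)=|w|_c-c,\qquad\Lambda_c(w,z)=w\,\sigma\big(z/|w|_c\big),$$
with $\Lambda_0(0,z)=0$. The following hold uniformly in $c$ and in the dimension of $w$.

- **(a)** $\rho_c$ is $1$-Lipschitz. The map $\Lambda_c$ is $1$-Lipschitz in $z$ and $O(1)$-Lipschitz in $w$.
- **(b)** For $c>0$, the second derivatives of $\rho_c$ and $\Lambda_c$ are $O(1/c)$.
- **(c)** $|\rho_c-\rho_0|$ and $|\Lambda_c-\Lambda_0|$ are $O(c)$, and they vanish when $w=0$.

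To check these, note that $|w|_c$ has first derivatives of norm at most $1$ and second derivatives of norm at most $1/|w|_c$, jointly in $(w,c)$. Put $\theta=z/|w|_c$. Wherever $\sigma'(\theta)$ or $\sigma''(\theta)$ is nonzero, $\theta$ is bounded. There the first and second derivatives of $\theta$ in $(w,c,z)$ are $O(1/|w|_c)$ and $O(1/|w|_c^2)$. The claims follow from the product rule and $|w|\le|w|_c$. The case $c=0$ follows by taking a limit.

**The network.** Keep a copy of $x$ throughout, and set $f_i^{0,\alpha}=\zeta^\alpha(x_i)$.

1. For $t=0,\dots,T-1$, compute $w^{t,\alpha}=\mathbf Wf^{t,\alpha}$ and then $f_i^{t+1,\alpha}=\rho_c(w_i^{t,\alpha})$. Store $w^{t,0}$.
2. Set $z^{T,\alpha}=f^{T,\alpha}$ for $\alpha\ge1$. For $t=T-1,\dots,0$, compute in two layers
$$z^{t,\alpha}=\mathbf W^\top\big(\Lambda_c(w_i^{t,0},z_i^{t+1,\alpha})\big)_{i\in\mathsf V}.$$
3. Output $y_i=g\big(x_i,\,(k(z_i^{0,\alpha})^2)_{\alpha\ge1}\big)$.

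The depth and the width are $O(T)$.

**Stability.** Run any block from two states at distance $\delta$. By (a), the current forward registers stay within $O(\delta)$ of each other, and so does each stored register. Each backward step increases the distance between the $z$-registers by $O(\delta)$. The output map has bounded derivatives, since $g$ is compactly supported.

So all blocks are globally $O(T)$-Lipschitz, uniformly in $c$. This also gives $R=O(T)$. Each layer is either linear or acts separately on each node, so (b) gives $K=O(1/c)$.

**Accuracy for $c=0$.** Suppose that exactly $k$ nodes are active. By induction,
$$(f_i^{t,\alpha})^2=\sum_{v\text{ active}}\psi^\alpha(x_v)(\mathbf P^t)_{vi}. \tag{13}$$
Put $\theta_\alpha=\sqrt{\Psi^\alpha/k}$. The numbers $\psi^\alpha(x_v)-\theta_\alpha^2$ sum to zero over the active nodes. Using $|\sqrt a-\sqrt b|^2\le|a-b|$ and the hypothesis on the rows of $\mathbf P^T$,
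$$\|f^{T,\alpha}-\theta_\alpha f^{T,0}\|^2\le\sum_i\Big|\sum_{v\text{ active}}\big(\psi^\alpha(x_v)-\theta_\alpha^2\big)(\mathbf P^T)_{vi}\Big|=O(\eta).$$

We have $\Lambda_0(w,\theta_\alpha|w|)=\theta_\alpha w$ and $\mathbf W^\top\mathbf W=\mathbf I$. So a backward step maps $\theta_\alpha f^{t+1,0}$ exactly to $\theta_\alpha f^{t,0}$. The step is $1$-Lipschitz in $z$, and hence
$$\|z^{0,\alpha}-\theta_\alpha f^{0,0}\|=O(\sqrt\eta).$$
At an active node $u$ we have $f_u^{0,0}=1$, so $k(z_u^{0,\alpha})^2=\Psi^\alpha+O(\sqrt\eta)$. For small $\eta$, the output error is at most $3\varepsilon/4$.

**Accuracy for $c>0$.** Regard the trajectory with $c=0$ as an approximate trajectory of the smooth network. By (13), at most $kN$ nodes have $w_i^{t,\alpha}\ne0$. By (c), each residual is $O(c\sqrt N)$. The telescoping identity in Lemma B.1, with the global Lipschitz bound, shows that the two outputs differ by $O(T^2c\sqrt N)$. We take $c$ to be a small constant multiple of $1/(T^2\sqrt N)$. ∎

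## E Proof of Theorem 5.1

**Part 1.** Apply the network of Section D.1 to the task $\Phi/2$, with accuracy $\varepsilon/2$. Inactive nodes output zero, so $Y$ has error at most $\varepsilon$. On a ball of constant radius, only $O(1)$ terms of $\sum_ig(x_i,z_i)$ have nonzero gradient at any point. The readout is therefore stable.

**Parts 2 and 3.** Constants now depend also on $R,L,K$. We may assume $m\le\sqrt n$. Fix $x,x'\in\mathcal A$, and let $u,v$ be independent uniform nodes. Let $a^t$ and $b^t$ be the responses to $xe_u$ and $x'e_v$. For $u\ne v$, put
$$I(x,x')=Y(xe_u+x'e_v)-Y(xe_u)-Y(x'e_v)+Y(0).$$
We write $\mathbb E'$ for the expectation restricted to the event $u\ne v$.

Take the alternating sum of $I$ over the four pairs that define $\mu$. The terms with at most one active node cancel. So this sum is at least $\mu-4\varepsilon\ge\mu/2$ for all $u\ne v$. It therefore suffices to prove
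$$|\mathbb E'I|=O(m/\sqrt n)\ \text{ in part 2},\qquad|\mathbb E'I|=O(m^2/\sqrt n)\ \text{ in part 3}.$$

By (4) and (5), $|\mathbb E\,Q_t(a^{t-1})_i|\le KR^2/n$ at every node. Also $\|\mathbb Ea^0\|\le R/\sqrt n$. Unrolling (2) gives
$$\|\mathbb Ea^t\|,\ \|\mathbb Eb^t\|=O(m/\sqrt n).$$

Let $Z^t=Z_t(a,b)$, where $a=a^{t-1}$ and $b=b^{t-1}$. The bound on third derivatives gives
$$Z^t_i=\nabla^2F_t(\bar h^{t-1})(a,b)_i+O\big([a]_i^2[b]_i+[a]_i[b]_i^2\big).$$
The responses $a$ and $b$ are independent. So the first term has expectation $\nabla^2F_t(\bar h^{t-1})(\mathbb Ea,\mathbb Eb)_i$, and by (5) the second has expectation $O(n^{-3/2})$. By (3) and (1), $\sum_i|Z_i^t|\le2KR^2$, so removing the event $u=v$ costs $O(1/n)$. Using (S3) and (1), we conclude that
$$\sum_i|\mathbb E'Z_i^t|=O\big(m^2/n+n^{-1/2}\big)=O(m/\sqrt n). \tag{14}$$

If the readout is stable, then
$$\Big|I-\sum_iZ_i^m\Big|\le L\,\|\mathsf{mix}^{m-1}(xe_u,x'e_v)\|.$$
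Theorem 3.1 and (14) prove part 2.

For part 3, put $\Theta^t=(J_m\cdots J_{t+1})^\top\mathbf 1$. This state is invariant under automorphisms and has norm at most $L\sqrt n$. By transitivity, $|\Theta_i^t|\le L$ at every node. Unrolling (2) gives
$$Y(X)-Y(0)=\langle\Theta^0,X\rangle+\sum_{t=1}^m\langle\Theta^t,Q_t(\delta_X^{t-1})\rangle.$$
Hence, with $\mathsf{mix}^{t-1}=\mathsf{mix}^{t-1}(xe_u,x'e_v)$,
$$I=\sum_{t=1}^m\Big\langle\Theta^t,\ Z^t+Q_t\big(a^{t-1}+b^{t-1}+\mathsf{mix}^{t-1}\big)-Q_t\big(a^{t-1}+b^{t-1}\big)\Big\rangle .$$
By (4), (1) and the Cauchy–Schwarz inequality, the node norms of the difference of the two $Q_t$ terms sum to at most $3KR\,\|\mathsf{mix}^{t-1}\|$. By Theorem 3.1 and (14), each of the $m$ summands has restricted expectation $O(m/\sqrt n)$. This proves part 3. ∎
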